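\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RMP}{\mathbf{RMP}}
\newcommand{\IRMP}{\mathbf{IRMP}}
\newcommand{\ETIME}{\mathbf{ETIME}}
\newcommand{\NETIME}{\mathbf{NETIME}}
\newcommand{\vars}{\textit{vars}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cc}{\mathbf{c}}

\begin{document}

\title{Short Proofs for Domain-Liftability of\\ Relational Marginal Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the two main theorems of Ku\v{z}elka and Wang on {\em relational marginal polytopes}: (i) the facets of such a polytope can be found in time polynomial in the domain size whenever the corresponding Markov logic networks are domain-liftable, and (ii) testing whether a point lies in the polytope is not domain-liftable in general, unless $\ETIME=\NETIME$. We give simpler proofs of both, with no additional assumptions. For (i), we evaluate one partition function and read all achievable count vectors from its digits. For (ii), we store all Skolem functions of a sentence in one relation and use two formulas, one counting its tuples and one counting its inconsistencies. No error estimates are needed. The same construction shows that containment is already hard for a single formula.
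\end{abstract}

\section{Introduction}

This paper concerns the complexity of {\em relational marginal polytopes} \citep{kwds}. In a possible world, each formula of a Markov logic network \citep{rd} is satisfied by some fraction of its groundings. The polytope consists of the vectors of expected fractions that some distribution on worlds can achieve. It tells us, for instance, whether a prescribed density of friendships is compatible with a prescribed density of friendship triangles in a population of a given size.

\citet{kw} proved a positive and a negative theorem about these polytopes, with the formulas fixed and the domain growing. The positive theorem says that lifted computation of the partition function gives lifted construction of the polytope. Their proof lists candidate normal vectors, evaluates a partition function for each, and discards redundant inequalities by linear programming. Later work, including that of \citet{fast}, reduced the number of evaluations. \citet{complex} recovered the distribution of count vectors by a discrete Fourier transform, which requires complex weights. The simplest earlier argument we know, and the closest to ours, is Proposition~4 of \citet{c2}. It turns the weighted model count into a univariate polynomial by Kronecker substitution, evaluates this polynomial at polynomially many points, applies Lagrange interpolation, and bounds the bit size of the interpolant.

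The negative theorem says that the containment test is hard. The only proof we know is the original one. It starts from the theorem of \citet{js} on first-order spectra and applies the relational Skolemization of \citet{jaeger}. It then uses two formulas for every Skolem function, an auxiliary relation for every formula, Carath\'{e}odory's theorem, and a chain of estimates for a small perturbation parameter.

We simplify both proofs. (i) For the positive theorem, we keep Kronecker substitution and remove the interpolation, together with its bit-size analysis. One partition function suffices, because the required counts appear as blocks of its binary expansion. Recovering coefficients from one large evaluation is a classical device in counting complexity; see, e.g., \citet{valiant}. (ii) For the negative theorem, we use two formulas and one new relation, and the geometric part of the proof becomes a single averaging step. The theorem of Jones and Selman remains the starting point. Apart from textbook logic and linear algebra, it is the only outside result we use.

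\section{Preliminaries}

\subsection{First Order Logic}

We use function-free first-order logic with equality over a fixed finite set of predicates. The domain is $\Delta=\{1,\dots,n\}$ with $n\ge1$. A possible world is a set of ground atoms, and $\Omega$ denotes the set of possible worlds. For a formula $\alpha$ with free variables $\vars(\alpha)$, let $N(\alpha,\omega)$ be the number of assignments to these variables under which $\alpha$ holds in $\omega$, and let $Q(\alpha,\omega)=N(\alpha,\omega)/n^{|\vars(\alpha)|}$.

After passing to prenex form and inserting dummy quantifiers, any sentence takes the form
\begin{equation}\label{eq:prenex}
\sigma=\forall x_1\exists y_1\cdots\forall x_r\exists y_r:\psi(\x,\y),
\end{equation}
where $r\ge1$ and $\psi$ is quantifier-free. By the meaning of the quantifiers, $\omega\models\sigma$ exactly when there is a function $f:\Delta^r\to\Delta^r$ such that $\omega\models\psi(\x,f(\x))$ for all $\x\in\Delta^r$ and the $i$-th component of $f(\x)$ depends only on $x_1,\dots,x_i$. We call such an $f$ a {\em witness} for $\sigma$ in $\omega$. Its components are the usual Skolem functions.

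\subsection{Spectra and Exponential Time}

The classes $\ETIME$ and $\NETIME$ consist of the languages that deterministic and nondeterministic Turing machines, respectively, decide in time $2^{O(\ell)}$ on inputs of length $\ell$. We identify a binary word $w$ with the positive integer whose binary expansion is $1w$, so languages become sets of positive integers. Such a set is in $\ETIME$ exactly when membership of $n$ can be decided in time polynomial in $n$. The {\em spectrum} of a sentence is the set of sizes of its finite models.

\begin{theorem}[\citealp{js}]\label{thm:js}
Every set of positive integers in $\NETIME$ is the spectrum of a first-order sentence with equality that has no function symbols and no constants.
\end{theorem}

\subsection{Markov Logic Networks and Liftability}

A Markov logic network (MLN) attaches real weights $\lambda_1,\dots,\lambda_m$ to formulas $\alpha_1,\dots,\alpha_m$. Its partition function is
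\[
Z=\sum_{\omega\in\Omega}\exp\Big(\sum_{i=1}^m\lambda_i\cdot N(\alpha_i,\omega)\Big).
\]
We use the same notion of liftability as \citet{kw}, who adapted it from \citet{vdb} and \citet{jaeger}.

\begin{definition}[Domain liftability]
Fix $\alpha_1,\dots,\alpha_m$. The class of MLNs $\{(\alpha_i,\lambda_i)\}$ is {\em domain-liftable} if some algorithm, given $n$ and positive integers $a_i,b_i$, computes $Z$ for the weights $\lambda_i=\ln a_i-\ln b_i$ in time polynomial in $n$ and in the bit lengths of the $a_i$ and $b_i$.
\end{definition}

\section{Relational Marginal Polytopes}

For a list of formulas $\Phi=(\alpha_1,\dots,\alpha_m)$, the {\em count vector} of a world $\omega$ is $N(\Phi,\omega)=(N(\alpha_1,\omega),\dots,N(\alpha_m,\omega))$. The vector $Q(\Phi,\omega)$ is defined in the same way.

\begin{definition}[Relational marginal polytope]
The polytope $\RMP(\Phi,\Delta)$ is the convex hull of $\{Q(\Phi,\omega):\omega\in\Omega\}$. Its integer version $\IRMP(\Phi,\Delta)$ is the convex hull of $\{N(\Phi,\omega):\omega\in\Omega\}$.
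\end{definition}

\noindent Thus the points of $\IRMP(\Phi,\Delta)$ are the expected count vectors of distributions on $\Omega$, and its vertices are integer points. Dividing the $i$-th coordinate by $n^{|\vars(\alpha_i)|}$ maps it onto $\RMP(\Phi,\Delta)$ and preserves vertices and facets. We can therefore work with $\IRMP$ in both proofs.

\section{A Lifted Reduction to One Partition Function}

In this section we prove the positive result, Theorem~3 of \citet{kw}.

\begin{theorem}\label{thm:positive}
Fix a list of first-order formulas $\Phi=(\alpha_1,\dots,\alpha_m)$ for which the class of MLNs $\{(\alpha_i,\lambda_i)\}$ is domain-liftable. Then the facets of $\RMP(\Phi,\Delta)$ can be computed in time polynomial in $|\Delta|$, using one evaluation of the partition function.
\end{theorem}

\begin{proof}
Let $g$ be the number of ground atoms, and put
\[
R=1+\max_i n^{|\vars(\alpha_i)|},\qquad B=2^{g+1}.
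\]
Both $g$ and $R$ are polynomial in $n$. All count vectors lie in the box $\{0,\dots,R-1\}^m$. For $\cc$ in this box, let $H(\cc)$ be the number of worlds with count vector $\cc$. Then $0\le H(\cc)\le|\Omega|<B$.

\paragraph{Read off the count vectors.}
The map $e(\cc)=\sum_i c_iR^{i-1}$ is a bijection from the box to $\{0,\dots,R^m-1\}$. Choose $a_i=B^{R^{i-1}}$ and $b_i=1$.\footnote{If MLNs are written with $Q$ in place of $N$, raise $a_i$ to the power $n^{|\vars(\alpha_i)|}$. This gives the same $Z$, and the bit lengths stay polynomial.} Then
\[
Z=\sum_{\omega\in\Omega}\prod_{i=1}^m a_i^{N(\alpha_i,\omega)}=\sum_{\cc}H(\cc)\cdot B^{e(\cc)}.
\]
The exponents are distinct and the coefficients are less than $B$, so $H(\cc)$ is the base-$B$ digit of $Z$ in position $e(\cc)$. The integers $a_i$ and $Z$ have at most $(g+1)R^m$ bits. Hence the lifted algorithm computes $Z$ in polynomial time, and the nonzero digits give us the set $K$ of all count vectors.

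\paragraph{Take the convex hull.}
It remains to find the hull of at most $R^m$ known points in the fixed dimension $m$, which we do by exhaustive search. Gaussian elimination gives equations for the affine hull $L$ of $K$, and its dimension $d\le m$. If $d=0$, the polytope is a point and we are done. Otherwise, a hyperplane of $L$ defines a facet exactly when it passes through $d$ affinely independent points of $K$ and has all of $K$ on one closed side. We try all $d$-element subsets of $K$, of which there are at most $|K|^m$, and output the distinct hyperplanes that pass this test. Each test solves a linear system of bounded size and checks $|K|$ signs.
\end{proof}

\begin{example}
Let $\Phi=(\textit{sm}(x),\ \textit{sm}(x)\wedge\textit{sm}(y))$ and $n=2$. Then $R=5$, $B=8$ and $Z=1+2\cdot8^6+8^{22}$. The positions $0$, $6=1+1\cdot5$ and $22=2+4\cdot5$ decode to $(0,0)$, $(1,1)$ and $(2,4)$. So $\IRMP(\Phi,\Delta)$ is the triangle with these vertices.
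\end{example}

The only bound on $\Omega$ that the proof uses is $|\Omega|\le2^g$. It therefore also applies when hard constraints restrict the possible worlds, as in the application to weight learning in \citet{kw}.

\section{Hardness of the Containment Test}

In this section we prove the negative result, Theorem~7 of \citet{kw}. We first express the truth of a sentence of the form (\ref{eq:prenex}) through the size of one set. Say that two tuples $(\x,\y),(\x',\y')\in\Delta^{2r}$ {\em clash} if they satisfy
\[
\chi(\x,\y,\x',\y')=\bigvee_{i=1}^r\big(x_1=x_1'\wedge\dots\wedge x_i=x_i'\wedge y_i\ne y_i'\big).
\]

\begin{lemma}\label{lem:clash}
A world satisfies $\sigma$ if and only if there is a clash-free set of at least $n^r$ tuples that satisfy $\psi$ in this world.
\end{lemma}

\begin{proof}
The graph of a witness is such a set. Conversely, let $T$ be such a set. Distinct tuples with the same $\x$ clash, so $T$ contains at most one tuple for each $\x\in\Delta^r$. Since $|T|\ge n^r$, it contains exactly one for each, and is the graph of a function $f:\Delta^r\to\Delta^r$. The absence of clashes says that the $i$-th component of $f(\x)$ depends only on $x_1,\dots,x_i$. Hence $f$ is a witness.
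\end{proof}

The lemma combines known ideas. Forcing a partial function to be total by counting its tuples is part of the proof of \citet{kw}, which builds on \citet{jaeger}. Describing all Skolem functions by one relation with dependency conditions comes from team semantics \citep{vaananen}. Asking for many pairwise consistent local choices is the idea behind the reduction from satisfiability to clique \citep{karp}.

\begin{theorem}\label{thm:negative}
Suppose that $\ETIME\ne\NETIME$. There is a fixed list $\Gamma$ of two quantifier-free formulas for which no algorithm decides whether $\theta=(p_1/q_1,p_2/q_2)$ belongs to $\RMP(\Gamma,\Delta)$ in time polynomial in $|\Delta|$, $p_1+p_2$ and $q_1+q_2$. Here $p_i\ge0$ and $q_i\ge1$ are integers. This remains true under the promise that $\theta$ is not a vertex of the polytope.
\end{theorem}

\noindent{\em Proof idea.} We let a world select tuples that satisfy $\psi$, and we ask for $n^r-\frac12$ selected tuples and no clashes on average. A count that is zero on average is always zero, so averaging cannot hide a clash. The half keeps the point from being a vertex, and it is too small to allow every world to miss a tuple.

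\begin{proof}
By Theorem~\ref{thm:js}, there is a function-free and constant-free sentence $\sigma$ whose spectrum is not in $\ETIME$. Write it in the form (\ref{eq:prenex}), take a new predicate $S$ of arity $2r$, and let $\Gamma=(\alpha,\beta)$, where
\begin{align*}
\alpha(\x,\y)&=S(\x,\y)\wedge\psi(\x,\y),\\
\beta(\x,\y,\x',\y')&=\alpha(\x,\y)\wedge\alpha(\x',\y')\wedge\chi(\x,\y,\x',\y').
\end{align*}
Let $T_\omega$ be the set of tuples that satisfy $\alpha$ in $\omega$. Then $N(\alpha,\omega)=|T_\omega|$, and $N(\beta,\omega)$ is the number of ordered clashing pairs in $T_\omega$. We claim that
\[
\big(n^r-\tfrac12,\,0\big)\in\IRMP(\Gamma,\Delta)\iff\sigma\text{ has a model of size }n.
\]

($\Rightarrow$) Take a distribution with these expected counts. Since $N(\beta,\cdot)$ is nonnegative and has mean $0$, the set $T_\omega$ is clash-free in every world of positive probability. Since $N(\alpha,\cdot)$ is an integer and has mean greater than $n^r-1$, one of these worlds has $|T_\omega|\ge n^r$. By Lemma~\ref{lem:clash}, this world satisfies $\sigma$.

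($\Leftarrow$) Take a model of $\sigma$ on $\Delta$. Interpreting $S$ as the graph of a witness gives the count vector $(n^r,0)$, and interpreting $S$ as the empty relation gives $(0,0)$. Our point lies on the segment between the two.

The point is not integral, so it is never a vertex. In $\RMP(\Gamma,\Delta)$ it corresponds to
\[
\theta=\Big(\frac{2n^r-1}{2n^{2r}},\,\frac01\Big),
\]
whose numerators and denominators are polynomial in $n$. An algorithm as in the statement would thus decide in time polynomial in $n$ whether $n$ is in the spectrum of $\sigma$. This contradicts the choice of $\sigma$.
\end{proof}

\subsection{A Corollary for a Single Formula}

We can merge the two formulas by charging a penalty for each clash, as in the standard penalty formulation of the independent set problem. The polytope is then an interval, and the query can be kept away from its boundary.

\begin{corollary}
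Theorem~\ref{thm:negative} also holds for a list consisting of one quantifier-free formula $\gamma$ and queries $\theta=p/q$, even under the promise that $\theta$ is at distance at least $\frac12|\Delta|^{-|\vars(\gamma)|}$ from both endpoints of $\RMP((\gamma),\Delta)$.
\end{corollary}

\begin{proof}
Keep $\sigma$, $\alpha$ and $\beta$ as above. For lists $\mathbf{u},\mathbf{v}$ of $2r$ variables each, define
\[
\gamma(\mathbf{u},\mathbf{v})=\big(\mathbf{u}=\mathbf{v}\wedge\alpha(\mathbf{u})\big)\vee\big(\mathbf{u}\ne\mathbf{v}\wedge\neg\beta(\mathbf{u},\mathbf{v})\big).
\]
No tuple clashes with itself, so $N(\gamma,\omega)=D+N(\alpha,\omega)-N(\beta,\omega)$, where $D=n^{4r}-n^{2r}$.

If $\sigma$ has a model of size $n$, the two worlds constructed above give the counts $D$ and $D+n^r$. Suppose it has none. Deleting a tuple from each clashing pair of $T_\omega$ leaves a clash-free set of size at least $N(\alpha,\omega)-N(\beta,\omega)$, so Lemma~\ref{lem:clash} gives $N(\gamma,\omega)\le D+n^r-1$ for every $\omega$.

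Thus $D+n^r-\frac12$ lies in $\IRMP((\gamma),\Delta)$ exactly when $n$ is in the spectrum of $\sigma$, and in both cases it is at distance at least $\frac12$ from the endpoints. Dividing by $n^{4r}$ gives the required query.
\end{proof}

\section{Conclusion}

We gave short proofs of both main theorems of \citet{kw}. The polytope can be constructed from the digits of one partition function, and containment is hard because one large clash-free relation certifies an arbitrary first-order sentence. The second argument also gives hardness in dimension one.

Our aim was to simplify the proofs. The single evaluation in Theorem~\ref{thm:positive} uses very long integers, and we do not claim that it is faster in practice than methods that make many evaluations.

\end{document}
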